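\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\epsilon}

\title{The Price of Runlength Constraints\\ in Zero-Error Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In runlength-constrained group testing, a model for topological DNA-based storage, the $1$'s in each column of a $t\times n$ test matrix are at least $d+1$ rows apart. This caps the column weights at $\lceil t/(d+1)\rceil$. We ask what the spacing costs beyond this cap. In the zero-error setting, we show that it costs at most a factor $16$ in tests and a factor $4$ in rate, for every $n$, $d$ and number of defectives $k$, with Boolean or quantitative outcomes. For disjunct matrices with $d=o(k/\log k)$, even the unconstrained rate can be kept by giving up $o(k)$ defectives. However, the cost does not always vanish as $k$ grows. We prove a lower bound for $k$-disjunct matrices that exploits the spacing, and match it in two regimes. If $k\to\infty$ and $d/k\to\infty$, such matrices first beat individual testing at $kd+(1/2+o(1))k^2$ tests, against $k(d+1)+1$ under the weight cap. If $n=\lceil\gamma d^2\rceil$ with fixed $0<\gamma<3/2$, where $d\to\infty$ and then $k\to\infty$, their optimal number of tests is asymptotic to $kd(1+\sqrt{1+2\gamma})/2$. At $\gamma=1$ this is $(1+\sqrt3)/2$ times the optimum under the weight cap.
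\end{abstract}

\section{Introduction}

Non-Adaptive Group Testing (NAGT) identifies up to $k$ defectives among $n$ items from pooled tests that are fixed in advance. Its zero-error theory goes back to Kautz and Singleton~\cite{KS64}. For large $n$, the optimal number of tests lies between $\Omega(k^2\log n/\log k)$ and $O(k^2\log n)$~\cite{DR82,EFF85}.

In topological DNA-based storage~\cite{Tab20}, items are DNA registers and tests are sites at which a register may be nicked. Nicks on one register must be far apart. This led Agarwal, Milenkovic, Pattabiraman and Ribeiro~\cite{AMPR20} to study test matrices whose columns obey a runlength constraint. Their lower bounds use only the fact that such columns have low weight, yet their zero-error construction comes within a logarithmic factor of these bounds. They concluded that the runlength constraint is essentially as cheap as the weight constraint it implies.

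A comparison of bounds cannot say much more, because it inherits the logarithmic gap above. We therefore compare the two optima directly:
\begin{quote}
\emph{What does it cost to space out the $1$'s of a test matrix whose columns are already light enough?}
\end{quote}
We show that in the zero-error setting the cost is bounded by an absolute constant, and that it need not tend to $1$ as $k$ grows. For disjunct matrices we determine it asymptotically in two regimes.

\subsection{Problem Setting and Basic Definitions}

Throughout, $k\ge1$ and $d\ge0$ are integers. A test matrix $M$ is binary, with $t$ rows (tests) and $n$ columns (items), and may have all-$0$ rows. We consider three kinds of zero-error \emph{schemes}.
\begin{enumerate}
\item $M$ is \emph{$k$-disjunct} if no column is covered by the union of at most $k$ other columns. In particular, no column is zero.
\item $M$ is an \emph{NAGT scheme} if distinct sets of at most $k$ columns have distinct bitwise ORs.
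\item $M$ is a \emph{Quantitative NAGT (QNAGT) scheme} if distinct sets of at most $k$ columns have distinct integer sums.
\end{enumerate}
Each kind is preserved by deleting columns and by forming block-diagonal matrices.

We call $M$ \emph{$d$-runlength} if the row indices of any two $1$'s in a column differ by at least $d+1$. We call it \emph{$d$-light} if every column has weight at most $\lceil t/(d+1)\rceil$. Every $d$-runlength matrix is $d$-light. Unlike~\cite{AMPR20}, we do not assume that $d+1$ divides $t$.

For a given kind of scheme, $T_\run(n,k,d)$ and $T_\wt(n,k,d)$ denote the least number of rows of a $d$-runlength and of a $d$-light scheme with $n$ columns. The corresponding \emph{rates} $R_\run(k,d)$ and $R_\wt(k,d)$ are defined as $\limsup_{t\to\infty}(\log N_t)/t$, where $N_t$ is the largest possible number of columns with $t$ rows. The case $d=0$ is unconstrained.

Finally, the \emph{break-even length} $B_\run(k,d)$ is the least $t$ for which some $d$-runlength $k$-disjunct matrix with $t$ rows has more than $t$ columns. Thus individual testing is optimal among such matrices exactly when $n\le B_\run(k,d)$. We define $B_\wt(k,d)$ in the same way for $d$-light matrices.

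\subsection{Related Work}

Agarwal et al.~\cite{AMPR20} proved that $O(k(k+d)\log(n/k))$ rows suffice for $d$-runlength $k$-disjunct matrices, and that this is optimal up to a factor $O(\log(kd))$. They also showed that $B_\run(k,d)\ge k(d+1)+1$. For QNAGT they constructed weight-constrained average-case schemes and left the runlength case open. Later work~\cite{DDV22,DDRV24} improved the constants in the upper bound for disjunct matrices and gave an efficient construction. We know of no earlier lower bound in this line of work that uses more than the column weights. Disjunct matrices with bounded weights are studied in~\cite{IKO17}.

For $d=0$, the break-even length is the subject of a conjecture of Erd\H{o}s, Frankl and F\"uredi~\cite{EFF85}. Following partial results such as~\cite{SG16}, recent preprints of Huang and Liu~\cite{HL26} and Hu and Zhang~\cite{HZ26} prove its asymptotic and strong forms, respectively. The strong form is $B_\run(k,0)\ge(k+1)^2$. Inserting zero rows into a Kautz--Singleton matrix gives $B_\run(k,d)\le kd+(1+o(1))k^2$. So for large $d/k$, earlier results place the coefficient of $k^2$ anywhere in $[0,1]$.

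Several of our tools are borrowed. Lemma~\ref{lem:split} applies the standard analysis of cuckoo hashing~\cite{PR04}, replicating data as in probabilistic batch codes~\cite{ACLS18}. Removing heavy columns and counting private sets are classical techniques for superimposed codes~\cite{DR82,Rus94,Fur96}, and matchings of non-private pairs are used in~\cite{SG16}. Summing distinct small gaps is familiar from Lindstr\"om's bound for Sidon sets~\cite{Lin69}. Block designs that avoid nearby points and cover all other pairs equally often are studied in survey sampling~\cite{HRS88}.

\subsection{Our Contributions}

\begin{itemize}
\item \emph{The price is bounded.} For all three kinds of schemes and all parameters, $T_\run\le16\,T_\wt$ and $R_\run\ge R_\wt/4$ (Theorem~\ref{thm:const}). The proof transforms an arbitrary scheme, so it does not require knowing either optimum.

\item \emph{Short runs cost only a few defectives.} For disjunct matrices with $k\to\infty$ and $d=o(k/\log k)$, the rate $R_\run(k,d)$ is at least the unconstrained rate for $(1+o(1))k$ defectives (Theorem~\ref{thm:erase}).

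\item \emph{The break-even length.} From a new lower bound (Theorem~\ref{thm:lb}) and an explicit construction, we get $B_\run(k,d)=kd+(1/2+o(1))k^2$ when $k\to\infty$ and $d/k\to\infty$ (Theorem~\ref{thm:break}). The $k^2$ term is absent from $B_\wt$.

\item \emph{A sharp first-order price.} For disjunct matrices with $n=\lceil\gamma d^2\rceil$ and fixed $0<\gamma<3/2$, we have $T_\run\sim kd(1+\sqrt{1+2\gamma})/2$ as $d\to\infty$ and then $k\to\infty$ (Theorem~\ref{thm:quad}). At $\gamma=1$, the ratio $T_\run/T_\wt$ tends to $(1+\sqrt3)/2\approx1.366$.
\end{itemize}

\subsection{Notation}

We identify a column with its support in $[t]=\{1,\dots,t\}$. A set of rows is \emph{private} to a column if that column contains it and no other column does. Logarithms are in base $2$, and $h$ is the binary entropy function. We write $x_+=\max(x,0)$, and $\langle x\rangle$ for the fractional part of $x$.

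\section{Generic Constructions of Runlength-Constrained Schemes}

We give two ways to impose a runlength constraint on a scheme whose structure is unknown. The first keeps $k$ and adds tests. The second keeps the number of tests and lowers $k$.

\subsection{Splitting Tests}

If the items in a test are divided between two new tests, the old outcome can be computed from the new ones. We use this freedom to offer every $1$ two possible positions.

\begin{lem}\label{lem:split}
Let $M$ be a $t\times n$ scheme with column weights at most $w$, and let $m>w$ be an integer. There is a $d$-runlength scheme of the same kind, for the same $k$, with $2t+(2m-1)d$ rows and at least $(1-\eta)n$ columns, where
\[
\eta=\frac1{2m}\sum_{i\ge1}i^2\left(\frac wm\right)^i .
\]
\end{lem}
\begin{proof}
Take $m$ left buckets and $m$ right buckets. Give each row of $M$ a uniformly random left bucket and a uniformly random right bucket, all independently, and create a copy of the row in each. The new matrix lists the buckets one after another, with $d$ all-$0$ rows between consecutive buckets.

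Call a column $A$ \emph{placeable} if we can select one copy of each row of $A$ so that the selected copies lie in distinct buckets. We keep the placeable columns and put their $1$'s in the selected copies. The result is $d$-runlength. On the kept columns, each row of $M$ is both the OR and the sum of its two copies, so distinct outcomes stay distinct. If a row belongs to $A$ and to none of $k$ other columns, then so does the copy selected for $A$. Hence the new matrix is a scheme of the same kind.

It suffices to show that a given column $A$ is placeable with probability at least $1-\eta$. View its rows as edges of a bipartite multigraph on the buckets. If $A$ is not placeable, then by Hall's theorem some $i$ edges span fewer than $i$ vertices. A minimal such set is connected, spans exactly $i-1$ vertices, and has no vertex of degree $1$. It therefore consists either of two cycles joined by a path of length at least $0$, or of three internally disjoint paths with common ends. In both cases it can be traversed as a trail $e_1,\dots,e_i$ whose $i-1$ inner vertices are distinct and include both ends of the trail.

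There are at most $w^i$ choices for the sequence of edges, and two for the side on which the trail starts. The $i-1$ coincidences between consecutive edges have probability $m^{-(i-1)}$. Given these, each end of the trail falls on an inner vertex independently with probability at most $i/(2m)$. The failure probability is thus at most
\[
\sum_{i\ge1}2w^i\,m^{-(i-1)}\left(\frac i{2m}\right)^2=\eta .
\]
\end{proof}

\begin{thm}\label{thm:const}
For $k$-disjunct matrices, zero-error NAGT schemes and zero-error QNAGT schemes, and for all $n$, $k$ and $d$,
\begin{gather*}
T_\wt(n,k,d)\le T_\run(n,k,d)\le16\,T_\wt(n,k,d),\\
\tfrac14R_\wt(k,d)\le R_\run(k,d)\le R_\wt(k,d).
\end{gather*}
\end{thm}
\begin{proof}
Two of the inequalities hold because $d$-runlength matrices are $d$-light. For the others, take a $d$-light $t\times n$ scheme and put $w=\lceil t/(d+1)\rceil$, so that $(w-1)(d+1)<t$.

If $w=1$, the scheme is already $d$-runlength. If $w=2$, use two copies of the row set, separated by $d$ zero rows. Put the first $1$ of each column in the first copy and the second $1$, if any, in the second. This takes $2t+d\le3t$ rows.

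If $w\ge3$, apply Lemma~\ref{lem:split} with $m=2w$. Since $\sum_i i^22^{-i}=6$, we have $\eta\le1/2$. Since $wd\le3t/2$, the new scheme has at most $2t+4wd\le8t$ rows. Two copies of it, arranged block-diagonally, have at least $n$ columns and at most $16t$ rows.

For the rates, fix $\eps>0$ and let $t\to\infty$ along schemes that attain $R_\wt(k,d)$. With $m=\lceil(1+\eps)w\rceil$ we have $\eta\to0$, and the new scheme has at most $(4+2\eps+o(1))t$ rows. Now let $\eps\to0$.
\end{proof}

Any decoder for the original scheme can be reused after merging the two outcomes of each test. The theorem also bears on the QNAGT question of~\cite{AMPR20}: in the zero-error setting, a lower bound has the right order under a runlength constraint if and only if it does under the corresponding weight constraint.

\subsection{Erasing Ones}

When $d$ is small, a random order of the rows creates few violations. We erase the offending $1$'s and show that this does no more harm than a few extra defectives.

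\begin{thm}\label{thm:erase}
There is an absolute constant $C$ such that, for disjunct matrices, $R_\run(k,d)\ge R_\run(K,0)$ whenever $d\ge1$, $K\ge2$ and
\[
1\le k\le K-C\,(dK^2\log K)^{1/3}.
\]
\end{thm}
\begin{proof}
It is known that $R_\run(K,0)\ge c/K^2$ for an absolute constant $c>0$~\cite{EFF85}. Since $h(\sigma)\le2\sigma\log(1/\sigma)$ for $\sigma\le1/2$, there is an absolute constant $c'\in(0,1)$ such that $\sigma=c'/(K^2\log K)$ satisfies $h(\sigma)<R_\run(K,0)$. Put
\[
j=\left\lceil(dK^2\log K)^{1/3}\right\rceil,\qquad
r=\left\lceil\frac{4d}{\sigma j^2}\right\rceil .
\]
With $C=3+4/c'$, the hypothesis gives $k+j+r\le K$. Consider $K$-disjunct $t\times n$ matrices with $t\to\infty$ and $(\log n)/t\to R_\run(K,0)$.

Repeat the following $j$ times: choose a heaviest column, set all rows in its support to zero, and delete it. The resulting matrix $M'$ is $(K-j)$-disjunct, because the deleted columns cover everything that was set to zero. Its columns have weight at most $t/j$, because each step clears at least as many new rows as the final weight of any surviving column.

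Let $s=\lfloor\sigma t\rfloor$, so that $s\ge\sigma t/2$ for large $t$. A set is private to at most one column. Hence at most $2^{th(\sigma)}=o(n)$ columns of $M'$ have a private set of size at most $s$.

Now permute the rows of $M'$ uniformly at random. In each column, simultaneously erase every $1$ that has another $1$ among the $d$ preceding rows. The result is $d$-runlength. The expected number of $1$'s erased from a column of weight $w\le t/j$ is at most
\[
\binom w2\frac{2d}{t-1}\le\frac{dw^2}t\le\frac{dt}{j^2}.
\]
So for some permutation, at least half of the columns lose at most $2dt/j^2\le rs$ ones each. Keep those among them that have no private set of size at most $s$ in $M'$. There are at least $(1/2-o(1))n$ of these.

The erased part of a kept column splits into at most $r$ sets of size at most $s$, each contained in another column of $M'$. If its remaining part were covered by $k$ other kept columns, then the whole column would be covered by at most $k+r\le K-j$ other columns of $M'$, which is impossible. The kept columns thus form a $d$-runlength $k$-disjunct matrix with $t$ rows.
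\end{proof}

If $k\to\infty$ and $d=o(k/\log k)$, the theorem applies with $K=k+\lceil C(4dk^2\log(2k))^{1/3}\rceil=(1+o(1))k$. In this range,
\[
R_\run(K,0)\le R_\run(k,d)\le R_\run(k,0).
\]

\section{A Lower Bound for Runlength-Constrained Schemes}

A column of weight at most $k$ in a $k$-disjunct matrix has a private row. As observed in~\cite{AMPR20}, it follows that disjunct matrices satisfy
\begin{equation}\label{eq:old}
T_\wt(n,k,d)\ge\min(n,\,1+k(d+1)).
\end{equation}
A runlength-constrained matrix could approach the second term only if almost all gaps between consecutive $1$'s were close to $d+1$. There are too few pairs of rows at such distances, and the next theorem quantifies the shortage.

\begin{thm}\label{thm:lb}
Every $d$-runlength $k$-disjunct $t\times n$ matrix with $n>t$ satisfies
\begin{equation}\label{eq:lb}
t\ge1+k(d+1)+k\lambda-\frac tn\cdot\frac{\lambda(\lambda+1)}2
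\end{equation}
for every integer $\lambda$ with $0\le\lambda\le d+1$.
\end{thm}
\begin{proof}
As long as some row contains exactly one $1$, delete the column containing that $1$. Each step creates a new zero row, so the process stops after $i\le t<n$ steps. It leaves $m=n-i$ columns and $\rho\le t-i$ nonzero rows, where
\begin{equation}\label{eq:ratio}
\frac\rho m\le\frac{t-i}{n-i}\le\frac tn .
\end{equation}
We work in the remaining matrix, in which no column has a private row.

Fix a column $A$. Each of its rows lies in another column, so $|A|=k+1+e$ for some $e\ge0$. A \emph{link} of $A$ is a pair $x<y$ of consecutive elements of $A$, and its \emph{slack} is $y-x-(d+1)\ge0$. There are $k+e$ links.

We claim that at least $k-e$ links are private to $A$. Otherwise, at least $2e+1$ links are not private. Taking every second one of them gives $e+1$ pairwise disjoint links, each contained in another column. The other $k-1-e$ rows of $A$ can be covered one at a time. Then at most $k$ other columns cover $A$, a contradiction.

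Write $\mathcal P(A)$ for the set of private links of $A$, and $s(P)$ for the slack of a link $P$. The first and last rows of $A$ are at most $t-1$ apart. Using $d+1\ge\lambda$ and $s(P)\ge\lambda-(\lambda-s(P))_+$, and then the claim, we get
\begin{align*}
t-1-k(d+1)&\ge e(d+1)+\sum_{P\in\mathcal P(A)}s(P)\\
&\ge k\lambda-\sum_{P\in\mathcal P(A)}(\lambda-s(P))_+ .
\end{align*}
A pair of rows is private to at most one column, and a link is determined by its first row and its slack. Therefore
\[
\sum_A\sum_{P\in\mathcal P(A)}(\lambda-s(P))_+
\le\rho\sum_{s\ge0}(\lambda-s)_+=\rho\,\frac{\lambda(\lambda+1)}2 .
\]
Averaging over the $m$ columns and applying~\eqref{eq:ratio} gives~\eqref{eq:lb}.
\end{proof}

\section{Tight Constructions of Disjunct Matrices}

We now match Theorem~\ref{thm:lb} in two regimes. All schemes in this section are disjunct matrices. We use the fact that columns of weight $k+1$, any two of which share at most one row, form a $k$-disjunct matrix.

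The basic example is the Kautz--Singleton matrix $\mathsf{KS}_p$~\cite{KS64}, for a prime $p>k$. Its rows are indexed by $\{0,\dots,k\}\times\mathbb Z_p$, and its $p^2$ columns are the lines $\{(j,a+bj):0\le j\le k\}$ with $a,b\in\mathbb Z_p$.

\subsection{Beating Individual Testing}

Inserting $d$ zero rows between the $k+1$ blocks of $\mathsf{KS}_p$ gives links with average slack about $p$. To halve the slack, we put each symbol in the earliest admissible row of the right residue class. Fixed offsets make the average wait about $p/2$ for every line.

\begin{lem}\label{lem:lift}
Let $p>k$ be prime, and let $\ell,U\ge1$ be integers such that $W=(U+\ell)p\le d+1$. There is a $d$-runlength $k$-disjunct $t\times n$ matrix with
\begin{align*}
t&\le k(d+1)+kp\left(\tfrac12+\tfrac1\ell\right)+W,\\
n&=t+Up^2-(k+1)W .
\end{align*}
\end{lem}
\begin{proof}
Put $H=\lceil p(\ell+1)/2\rceil$, and note that $H\le\ell p$ and $H/\ell\le p(1/2+1/\ell)$. Let $c_j=\sum_{i=0}^{j-1}\lfloor ip/\ell\rfloor$.

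Fix $a,b\in\{0,\dots,p-1\}$ and set $z_{-1}=0$. For $j\ge0$, let $z_j$ be the least integer such that
\[
z_j\ge\max(z_{j-1},\lfloor j/\ell\rfloor H),\quad z_j\equiv a+bj+c_j\pmod p .
\]
We first show that
\begin{equation}\label{eq:window}
0\le z_j-\lfloor j/\ell\rfloor H<H+p .
\end{equation}
The least nonnegative residue of $z_{j+1}-z_j$ modulo $p$ is
\[
\delta_j=(b+\lfloor jp/\ell\rfloor)\bmod p=\left\lfloor p\left\langle\frac bp+\frac j\ell\right\rangle\right\rfloor .
\]
Over $\ell$ consecutive values of $j$, these fractional parts take the values $\theta+i/\ell$, $0\le i<\ell$, for some $0\le\theta<1/\ell$. So any $\ell$ consecutive $\delta_j$ sum to at most $H$.

If $\ell\nmid j$, then $z_j=z_{j-1}+\delta_{j-1}$. If $j=i\ell>0$, then either the same identity holds or $z_j<iH+p$. Since $z_0<p$, induction gives $z_{i\ell}<iH+p$ for all $i$. The next $\ell-1$ steps add at most $H$, which proves~\eqref{eq:window}.

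Let $t=k(d+1)+\lfloor k/\ell\rfloor H+W$. For each $a$, $b$ and each $u\in\{0,\dots,U-1\}$, form the column
\[
\{\,1+j(d+1)+z_j+up\;:\;0\le j\le k\,\}.
\]
It is $d$-runlength because $z_j$ is nondecreasing. By~\eqref{eq:window}, its $j$-th element lies in the window of $W$ rows starting at $1+j(d+1)+\lfloor j/\ell\rfloor H$. These $k+1$ windows lie in $[t]$, and they are disjoint because $W\le d+1$.

Suppose the columns of distinct triples $(a,b,u)$ and $(a',b',u')$ meet in window $j$. Then $(a,b)\ne(a',b')$, since otherwise $u=u'$ as well. Moreover $a+bj\equiv a'+b'j\pmod p$, which holds for at most one $j$ because $p>k$. Thus these $Up^2$ columns form a $k$-disjunct matrix. Finally, add a column of weight $1$ for each of the $t-(k+1)W$ rows outside the windows.
\end{proof}

\begin{thm}\label{thm:break}
If $d\ge16k$, then $B_\wt(k,d)=k(d+1)+1$, and
\begin{multline*}
\binom k2<B_\run(k,d)-B_\wt(k,d)\\
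\le\left(\frac12+O\left(k^{-1/3}+\sqrt{k/d}\right)\right)k^2
\end{multline*}
with an absolute implied constant.
\end{thm}
\begin{proof}
By~\eqref{eq:old}, $B_\wt\ge k(d+1)+1$. For the converse, take a prime $p$ with $k+1<p\le2(k+1)$. Then $\mathsf{KS}_p$ has more columns than rows, and at most $8k^2$ rows. Extend it block-diagonally by an identity matrix until it has $k(d+1)+1$ rows. The result is $d$-light.

Theorem~\ref{thm:lb} with $\lambda=k$ and $t/n<1$ gives $B_\run>1+k(d+1)+\binom k2$.

For the upper bound, put
\[
\ell=\left\lfloor\min\left(k^{1/3},\sqrt{d/(16k)}\right)\right\rfloor\ge1,\qquad U=\ell^2,
\]
and let $p$ be the least prime greater than $(k+1)(1+1/\ell)$. Bertrand's postulate gives $p\le8k$, so $W\le16k\ell^2\le\min(d,16k^{5/3})$ and Lemma~\ref{lem:lift} applies. The choice of $p$ gives $Up^2>(k+1)W$, that is, $n>t$.

By Ingham's theorem~\cite{Ing37}, the least prime greater than $x\ge1$ is $x+O(x^{2/3})$. As $\ell\le k^{1/3}$, this gives $p=(1+O(1/\ell))k$ and
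\[
t\le k(d+1)+\left(\tfrac12+O(1/\ell)\right)k^2 .
\]
Finally, $1/\ell=O(k^{-1/3}+\sqrt{k/d})$.
\end{proof}

\subsection{Quadratically Many Items}

When $n$ has order $d^2$, the slack in Theorem~\ref{thm:lb} is comparable to $d$ and changes the leading constant. We match it with columns drawn from a renewal process, using Kahn's theorem on rounding fractional matchings.

\begin{lem}[\cite{Kah96}]\label{lem:kahn}
For every integer $r\ge2$ and every $\eps>0$ there is $\delta>0$ with the following property. Suppose the edges of a finite $r$-uniform hypergraph have nonnegative weights with total $F$. Suppose also that the edges through any vertex have total weight at most $1$, and those through any two distinct vertices have total weight at most $\delta$. Then there are at least $(1-\eps)F$ pairwise disjoint edges.
\end{lem}

\begin{thm}\label{thm:quad}
Fix $0<\gamma<3/2$ and $\eps>0$. For every sufficiently large $k$, and every $d$ sufficiently large in terms of $k$, disjunct matrices with $n=\lceil\gamma d^2\rceil$ columns satisfy
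\[
\left|\frac{T_\run(n,k,d)}{kd}-\frac{1+\sqrt{1+2\gamma}}2\right|\le\eps .
\]
If $\gamma\le1$, then also $|T_\wt(n,k,d)/(kd)-1|\le\eps$.
\end{thm}
\begin{proof}
Put $x=\sqrt{1+2\gamma}-1\in(0,1)$ and $\tau=1+x/2$. Then $\tau$ is the claimed limit and $\gamma=\tau x$. Below, $o(1)$ refers to $d\to\infty$ with $k$ fixed.

We start with the lower bound. Let $t=T_\run(n,k,d)$. If $t\ge n$, then $t\ge\tau kd$ for large $d$. Otherwise, Theorem~\ref{thm:lb} with $\lambda=\lfloor xd\rfloor$ gives
\[
\frac t{kd}\ge\frac{1+x}{1+x^2/(2\gamma)}-o(1)=\tau-o(1).
\]

For the upper bound, fix $x'$ with $x<x'<\min(1,x+\eps)$, and let $g=\lfloor x'd\rfloor$. Let $G$ be uniform on $\{d+1,\dots,d+g\}$, with mean $L$. Then
\begin{align*}
L&=(1+x'/2+o(1))d,\\
Lg&=(\gamma'+o(1))d^2,
\end{align*}
where $\gamma'=x'(1+x'/2)>\gamma$.

Define a random set $\mathcal X=\{X_0<X_1<\cdots\}$ as follows. The first point has distribution $\PP\{X_0=y\}=\PP\{G\ge y\}/L$ for $y\ge1$. The increments are copies of $G$, independent of each other and of $X_0$. The probabilities $v(y)=\PP\{y\in\mathcal X\}$ satisfy
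\[
v(y)=\frac{\PP\{G\ge y\}}L+\sum_{i<y}\PP\{G=i\}\,v(y-i),
\]
so $v(y)=1/L$ for every $y\ge1$, by induction.

Let $u(z)$ be the probability that the same process, started at $0$, visits $z$. For $z\ge1$,
\[
u(z)=\frac1g\sum_{i=d+1}^{d+g}u(z-i)\le\frac1g ,
\]
because the sum is the expected number of visits to $g\le d$ consecutive integers, and there is at most one such visit. The process starts afresh at each of its points. Hence $\mathcal X$ contains two given rows with probability at most $1/(Lg)$, and three given rows with probability at most $1/(Lg^2)$.

Now let $t=\lceil kL+(k^{2/3}+2)d\rceil$. Since $X_0\le2d$ and $G$ has variance at most $d^2$, Chebyshev's inequality gives $\PP\{X_k>t\}\le k^{-1/3}$.

Form a hypergraph whose vertices are the pairs of rows in $[t]$. For each $d$-runlength set $A\subseteq[t]$ of size $k+1$, include an edge consisting of all pairs inside $A$, with weight
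\[
Lg\cdot\PP\{\{X_0,\dots,X_k\}=A\}.
\]
The weight through any vertex is at most $1$. Two distinct pairs involve at least three rows, so the weight through two vertices is at most $1/g=o(1)$. The total weight is at least $(1-k^{-1/3})Lg$.

Lemma~\ref{lem:kahn} with $r=\binom{k+1}2$ therefore gives at least $(1-k^{-1/3}-o(1))\gamma'd^2$ sets $A$, any two of which share at most one row. If $k$ is large enough that $(1-k^{-1/3})\gamma'>\gamma$, this is at least $n$ for large $d$. The sets form a $d$-runlength $k$-disjunct matrix with
\[
\frac t{kd}\le\tau+\frac\eps2+k^{-1/3}+\frac2k+o(1),
\]
which is at most $\tau+\eps$ for large $k$ and $d$.

Finally, suppose that $\gamma\le1$. By~\eqref{eq:old}, $T_\wt\ge kd$ for large $d$. If $p$ is the least prime greater than $d$, then $\mathsf{KS}_p$ is $d$-light, with $p^2\ge n$ columns and $(1+o(1))(k+1)d$ rows.
\end{proof}

By Theorems~\ref{thm:const} and~\ref{thm:quad}, the supremum of $T_\run/T_\wt$ over $n$ and $d$, for $k$-disjunct matrices with $k\to\infty$, lies between $(1+\sqrt3)/2-o(1)$ and $16$. We do not know its value. We also leave open the leading constant of $B_\run(k,d)$ when $d$ is proportional to $k$, and the range $\gamma\ge3/2$ in Theorem~\ref{thm:quad}.

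\end{document}
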